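# Optimal Rates of Learned Proximal Gradient Methods Within and Beyond the Training Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learned optimization methods are usually trained on their first $H$ iterations, and their advantage over FISTA is observed to fade afterwards. We determine the best rate that such training can guarantee for convex composite problems in the oracle model. Let $D$ be the Gaussian distortion–rate function of the second-moment matrix of the solutions, and let $h=\min\{k,H\}$. Up to universal constants, in front and in the argument of $D$, the minimax expected optimality gap after $k$ iterations is

$$L\min\left\{\frac{D(h)}{h^2},\ \frac{D(0)}{k^2}\right\}.$$

Within the horizon, the gains from learning and from momentum multiply. Beyond it, the optimal guarantee stalls until it meets that of FISTA, whatever the architecture. The rate is attained by an inertial proximal gradient method with a learned Gaussian prior. This method tolerates deviations and inexact proximal steps, and keeps the $O(1/k^2)$ rate on every instance. We also show that solved training problems remove the stall: $O(k)$ of them, in any dimension, give the rate $LD(\Omega(k))/k^2$ with any fixed confidence.

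**Keywords:** Convex Optimization, Learning to Optimize, Oracle Complexity

**MSC codes:** 90C25, 90C60, 68Q32

## 1 Introduction

### 1.1 Learned Acceleration and the Training Horizon

FISTA [3] minimizes the sum of an $L$-smooth convex function and a simple convex function with error $O(L\|x_0-x_*\|^2/k^2)$. This is optimal in the worst case [17]. In applications such as tomography, however, many related problems must be solved, and one can train a method on them.

Banert, Rudzusika, Öktem and Adler [2] preserve convergence by letting a network choose deviations of bounded size. Birgin, Grillo and Helou [4] combine such deviations with momentum and retain the $O(1/k^2)$ rate. Their motivation is that learned acceleration tends to last only for the iterations seen in training. In their own experiments, the trained method leads FISTA by about an order of magnitude during those iterations, and the two error curves later merge.

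The guarantees in [2, 4] show that learning is safe. They do not say how much it can help, or whether a better design could carry the gain past the training horizon. We answer both questions in a minimax sense.

### 1.2 Related Work

Wu, Ren, Liao and Grosse [21] exhibit a short-horizon bias in the tuning of stochastic methods. Pan, Castellano, Shen and Mallada [20] bound the number of stored solutions needed for warm starts in parametric optimization. We know of no earlier bound on what arbitrary first-order methods can learn from runs of limited length.

Rates faster than $1/k^2$ are known under prescribed geometry. Martínez-Rubio, Bullins, Guzmán and Molina [16] and Loginov et al. [14] obtain $\widetilde O(1/k^3)$ on the $\ell_1$ ball. Worst-case complexity across dimensions is studied in [22], and we claim no novelty for the isotropic case. Gladin, Alkousa and Gasnikov [9] nest an accelerated method inside a cutting-plane method on a low-dimensional block, which multiplies the two iteration counts. In our method the corresponding costs add.

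Our upper bound descends from the center-of-gravity method [13, 19]. Querying between a center and the current iterate was proposed by Bubeck and Lee [6]. The balance between descent and depth of cut appears in [16] and goes back to linear coupling [1]. Comparison with a shifted Gaussian is standard in online learning, and our leave-one-out estimate is of the kind used in [8].

Our lower bound uses the smoothed maxima of Guzmán and Nemirovski [10] and the sign-guessing viewpoint of Braun, Guzmán and Pokutta [5]. Our model of training adapts Kearns's statistical queries [12].

### 1.3 Contributions

The main result, Theorem 4.1, gives matching upper and lower bounds for training with horizon $H$. For example, suppose the second-moment matrix of the solutions has large rank and eigenvalues $j^{-p}$, with $p>1$. The optimal expected gap, divided by $L$, then has the following order.

| Iterations | Optimal gap |
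|---|---|
| $k\le H$ | $k^{-(p+1)}$ |
| $H\le k\le H^{(p+1)/2}$ | $H^{-(p+1)}$ |
| $k\ge H^{(p+1)/2}$ | $k^{-2}$ |

The early gain and the later return to FISTA reported in [4] are thus features of the optimal guarantee itself.

The upper bound rests on Theorem 3.1. For any matrix $Q\succeq I$, it replaces $\|x_0-x_*\|$ in the accelerated rate by $\|x_0-x_*\|_{Q^{-1}}$, at an additive cost of $O(\log\det Q)$ iterations. The method needs no line search and no knowledge of the distance to a solution, the optimal value or the target accuracy.

Theorem 4.2 treats training on $N$ solved problems. In the example, it gives the order $k^{-(p+1)}$ for $k\le N$ and $N^{1-p}k^{-2}$ afterwards, so the advantage over FISTA's bound is never lost.

### 1.4 Paper Organization

Section 2 defines the problem, the training model and the method. Section 3 analyzes the method on a single instance. Section 4 proves the results on learning, and Section 5 discusses their scope.

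**Notation:** We write $\|x\|_M^2=\langle x,Mx\rangle$ and $[t]_+=\max\{t,0\}$. Logarithms are natural unless a base is shown. The starting point is $x_0=0$.

## 2 Optimization problem and proposed method

We consider

$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x)\tag{1}$$

under the following assumptions.

**Assumption A1** *The function $f:\mathbb R^n\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.*

**Assumption A2** *The function $g$ is proper, closed and convex.*

**Assumption A3** *The function $F$ has a minimizer $x_*$. We write $F_*=F(x_*)$.*

In one *step*, a method chooses $y$ and receives $f(y)$ and $\nabla f(y)$. It then chooses $u$ and $\rho>0$, and receives

$$p=\operatorname{prox}^\rho_g(u):=\operatorname*{argmin}_x\Big\{g(x)+\frac1{2\rho}\|x-u\|^2\Big\},$$

together with $f(p)$ and $g(p)$. A *$k$-step method* makes at most $k$ steps and outputs a point $\hat x$. Its choices are arbitrary measurable functions of the earlier answers and, possibly, of a random seed.

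A *task* is a triple $(f,g,x_*)$ satisfying A1–A3. Fix $\sigma_1\ge\dots\ge\sigma_d>0$, and put $\sigma_j=0$ for $j>d$. Let $\mathcal C$ be the class of task distributions for which $\Sigma=\mathbb E[x_*x_*^T]$ has eigenvalues $(\sigma_j)$. The eigenvectors are unknown.

For $R\ge0$, define $\theta(R)\in(0,\sigma_1]$ and $D(R)$ by

$$\frac12\sum_j\log\max\Big\{1,\frac{\sigma_j}{\theta(R)}\Big\}=R,\qquad D(R)=\sum_j\min\{\sigma_j,\theta(R)\}.$$

This is the distortion–rate function of $N(0,\Sigma)$ [7, Ch. 10]. In particular, $D(0)=\mathbb E\|x_*\|^2$. Let $Q_R$ have the eigenvectors of $\Sigma$ and the eigenvalues $\max\{1,\sigma_j/\theta(R)\}$. Then

$$Q_R\succeq I,\qquad\log\det Q_R=2R,\qquad\mathbb E\|x_*\|^2_{Q_R^{-1}}=D(R)\ge e^{-2R}D(0).\tag{2}$$

Training by unrolling estimates how methods behave during their first $H$ steps. We give the trainer this information for all methods at once, with exponentially small error.

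**Definition 2.1** *A horizon-$H$ report on $\mathcal D\in\mathcal C$ specifies, for every deterministic $H$-step method:*

1. *the law of its queries and answers on a random task, within total variation distance $e^{-H}$;*
2. *its training loss $\mathbb E\min\{F(\hat x)-F_*,\,L\|x_*\|^2\}$, within $e^{-H}LD(0)$.*

*A trainer is any map from reports to $k$-step methods. The minimax gap is*

$$\mathcal E(k,H)=\inf_{\text{trainers}}\ \sup_{\mathcal D\in\mathcal C}\ \sup_{\text{reports on }\mathcal D}\ \mathbb E[F(\hat x)-F_*].$$

There is no limit on the size of the trained method or on the trainer's computation. The clipping in the loss affects only outputs that are worse than a single proximal gradient step. Remark 4.1 extends our lower bound to trainers that sample tasks directly.

Our method is built from steps of the following kind.

**Definition 2.2** *A pair $(p,G)$ with $F(p)<\infty$ is an $\epsilon$-certified step at $y$ if*

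$$F(x)\ge\ell(x):=F(p)+\langle G,x-y\rangle+\frac{\|G\|^2}{2L}-\epsilon\qquad\text{for all }x.\tag{3}$$

The exact step $p=\operatorname{prox}_g^{1/L}(y-\nabla f(y)/L)$, $G=L(y-p)$, satisfies (3) for every $\epsilon\ge0$ [3, Lem. 2.3]. Steps with deviations and an inexact proximal operator are also covered. In the notation of [4], Lemma 3.1 there gives (3) with $L=1/\rho_k$, $p=x_k$, $G=(y_k-z_k+\Delta w_k)/\rho_k$ and $\epsilon=c_k$.

The method keeps a distribution on triples $w=(v,\lambda,\varphi)\in\mathbb R^{n+2}$. A triple represents the candidate minimizer $v/\lambda$ and the candidate optimal value $\varphi/\lambda$, at resolution $1/\lambda$. Given an iterate $x_k$, minorants $\ell_1,\dots,\ell_k$ and numbers $\kappa_i>0$, define the linear functions

$$\Delta_k(w)=\lambda F(x_k)-\varphi,\qquad c_i(w)=\lambda\ell_i(v/\lambda)-\varphi.$$

On $\Omega_k=\{w:\lambda>0,\ \Delta_k(w)>0\}$, set

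$$V_k(w)=\frac{4L}{\lambda\Delta_k(w)}+\sum_{i=1}^k\frac{[c_i(w)]_+}{\kappa_i},\tag{4}$$

and set $V_k=+\infty$ elsewhere. The sum penalizes candidates that violate the minorants. The first term penalizes candidates according to which $x_k$ is already nearly optimal. With $\Gamma=N(0,Q/64)$, let

$$Z_k=\frac1L\int e^{-V_k}\,d\Gamma(v)\,d\lambda\,d\varphi,\qquad d\pi_k=\frac{e^{-V_k}}{LZ_k}\,d\Gamma(v)\,d\lambda\,d\varphi.$$

**Algorithm 1: Inertial proximal gradient method with a Gaussian prior**

**Require:** $L>0$ and a symmetric matrix $Q\succeq I$.

Set $y_1=0$ and $\epsilon_1=0$. For $k=1,2,\dots$:

1. Compute an $\epsilon_k$-certified step $(p_k,G_k)$ at $y_k$, with minorant $\ell_k$.
2. Set $\kappa_k=(\|G_k\|^2+2L\epsilon_k)^{1/2}$. If $\kappa_k=0$, stop, since $p_k$ is optimal.
3. Choose $x_k$ with $F(x_k)\le F(p_k)$ and, if $k\ge2$, with $F(x_k)\le F(x_{k-1})$.
4. Compute the mean $\bar w=(\bar v,\bar\lambda,\bar\varphi)$ of $\pi_k$.
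5. Set $z_k=\bar v/\bar\lambda$ and $\tau_k=\min\{1,\bar\lambda\Delta_k(\bar w)/(2L)\}$.
6. Set $y_{k+1}=(1-\tau_k)x_k+\tau_kz_k$ and $\epsilon_{k+1}=L\tau_k^2/(4\bar\lambda^2)$.

The learned parameter is $Q$. With exact steps, and with $x_k$ the best of $p_1,\dots,p_k$, each iteration uses one oracle step. We use this version in Section 4. Since $V_k$ depends on $v$ only through the products $\langle G_i,v\rangle$, line 4 reduces to integrals in at most $k+2$ variables.

## 3 Convergence results

Throughout this section A1–A3 hold and the algorithm has not stopped. We show that $Z_k$ decreases geometrically, and that it cannot be small while the optimality gap is large.

**Lemma 3.1** *One has $0<Z_k\le Z_1\le3\det Q$. Each $\pi_k$ is log-concave, and its mean lies in $\Omega_k$.*

*Proof:* Put $s=\Delta_1(w)/\kappa_1+\lambda\kappa_1/(2L)$ and $b=\langle G_1,v\rangle/\kappa_1$. Since $y_1=0$, $\epsilon_1=0$ and $F(x_1)\le F(p_1)$, we have $c_1(w)/\kappa_1\ge s+b$. Take the two summands of $s$ as variables in place of $(\lambda,\varphi)$. The Jacobian is $2L$, so

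$$Z_1\le2\,\mathbb E_\Gamma\int_0^\infty s\,e^{-[s-|b|]_+}\,ds=\mathbb E_\Gamma[b^2+2|b|+2]\le3\det Q.$$

Here we used $\mathbb E_\Gamma b^2\le\|Q\|/64$ and $1\le\|Q\|\le\det Q$.

The functions $V_k$ are nondecreasing in $k$ and finite on the nonempty open convex sets $\Omega_k$. They are convex because $1/(st)$ is convex for $s,t>0$. An integrable log-concave function has finite moments, and the remaining claims follow. □

The next lemma uses Grünbaum's inequality [11] in its log-concave form [15, Lem. 5.12]: under a log-concave density, every closed halfspace containing the mean has probability at least $1/e$.

**Lemma 3.2** *For all $k\ge1$, $Z_{k+1}\le e^{-1/4}Z_k$.*

*Proof:* Let $\bar w$ be the mean of $\pi_k$. We first prove that

$$V_{k+1}(\bar w)\ge V_k(\bar w)+1.\tag{5}$$

Write $\tau=\tau_k$, $\kappa=\kappa_{k+1}$, $\epsilon=\epsilon_{k+1}$ and $a=F(x_k)-F(x_{k+1})\ge0$. Define

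$$q=\frac{\bar\lambda\Delta_k(\bar w)}{4L},\qquad q'=\frac{\bar\lambda\Delta_{k+1}(\bar w)}{4L}=q-\frac{\bar\lambda^2a}{4L},$$

so that $\tau=\min\{1,2q\}$. If $q'\le q/(1+q)$, then either $\bar w\notin\Omega_{k+1}$ or the first term of (4) increases by at least one. In both cases (5) holds.

Suppose instead that $q'>q/(1+q)$. Then

$$\tau q-(q-q')\ge\tau^2/4.\tag{6}$$

Indeed, for $q\le1/2$ the left side is at least $2q^2-q^2=\tau^2/4$. For $q>1/2$ it equals $q'>1/3$.

By (3) and line 3,

$$\ell_{k+1}(x_k)\le F(x_k),\qquad\ell_{k+1}(y_{k+1})\ge F(x_k)-a+\frac{\kappa^2}{2L}-2\epsilon.$$

Since $\ell_{k+1}$ is affine, line 6 gives

$$\tau\big(\ell_{k+1}(z_k)-F(x_k)\big)\ge\frac{\kappa^2}{2L}-2\epsilon-a.$$

Now $c_{k+1}(\bar w)=\bar\lambda\big(\ell_{k+1}(z_k)-F(x_k)\big)+\Delta_k(\bar w)$. Using the value of $\epsilon$ and (6), we obtain

$$\frac{\bar\lambda\tau}{4L}\,c_{k+1}(\bar w)\ge\frac{\bar\lambda^2\kappa^2}{8L^2}-\frac{\tau^2}8-(q-q')+\tau q\ge\frac{\bar\lambda^2\kappa^2}{8L^2}+\frac{\tau^2}8\ge\frac{\bar\lambda\tau\kappa}{4L}.$$

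Thus $c_{k+1}(\bar w)\ge\kappa$, which proves (5).

On $\Omega_{k+1}$, the increment

$$V_{k+1}-V_k=\frac{4La}{\Delta_k\Delta_{k+1}}+\frac{[c_{k+1}]_+}{\kappa}$$

is nonnegative and convex. The set where it is below one is convex and excludes $\bar w$. By separation and Grünbaum's inequality, this set has $\pi_k$-probability at most $1-1/e$. Hence $Z_{k+1}/Z_k\le1-e^{-1}+e^{-2}<e^{-1/4}$. □

**Lemma 3.3** *Suppose that $\delta=F(x_k)-F_*>0$, and let $r=\|x_*\|_{Q^{-1}}$. For every $t>0$,*

$$\log Z_k\ge\log\frac t4-\frac8t-\frac k{20}-\frac12\log\det Q-\frac{64tLr^2}\delta.$$

*Proof:* Consider the pairs $(\lambda,\varphi)$ with $\lambda>0$ and

$$tL\le\lambda^2\delta\le2tL,\qquad\lambda F_*\le\varphi\le\lambda F_*+\lambda\delta/2.$$

They form a region of area $tL/4$. Fix one such pair. The first term of (4) is at most $8/t$. Since $\ell_i(x_*)\le F_*$, we also have $c_i(w)\le\langle G_i,v-\lambda x_*\rangle$.

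Let $P=N(\lambda x_*,I/64)$. Under $P$, each summand in (4) has expectation at most $1/(8\sqrt{2\pi})<1/20$. Because $Q\succeq I$, the relative entropy satisfies

$$\mathrm{KL}(P\|\Gamma)=\tfrac12\big(\operatorname{tr}Q^{-1}-n+\log\det Q\big)+32\lambda^2r^2\le\tfrac12\log\det Q+\frac{64tLr^2}\delta.$$

Jensen's inequality gives $\log\int e^{-V_k}d\Gamma\ge-\mathbb E_PV_k-\mathrm{KL}(P\|\Gamma)$. Exponentiating and integrating over the region proves the claim. □

**Theorem 3.1** *For every minimizer $x_*$ and every $k>7.5\log\det Q$,*

$$F(x_k)-F_*\le\frac{300^2L\,\|x_*\|^2_{Q^{-1}}}{(k-7.5\log\det Q)^2}.$$

*In particular, if $\log\det Q\le k/15$, then*

$$F(x_k)-F_*\le\frac{600^2L\,\|x_*\|^2_{Q^{-1}}}{k^2}\le\frac{600^2L\,\|x_*\|^2}{k^2}.\tag{7}$$

*Proof:* We may assume $\delta>0$. Lemmas 3.1 and 3.2 give $\log Z_k\le\log(3\det Q)-(k-1)/4$. Combine this with Lemma 3.3, and use $\log u\le u/e$ to bound $\frac14+\log(12/t)$ by $6/t$. The result is

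$$\frac k5\le\frac32\log\det Q+\frac{14}t+\frac{64tLr^2}\delta.$$

Taking the infimum over $t>0$ yields $k\le7.5\log\det Q+300\sqrt{Lr^2/\delta}$. □

## 4 Learning within and beyond the horizon

The lower bound uses objectives with two layers. The first takes more than $H$ steps to minimize, even when its distribution is known. It conceals the second layer, which contains what the trainer would need to learn.

### 4.1 Hard instances

A *piece* is an affine function $\phi_a$ together with a width $\mu_a>0$. A finite family of pieces defines

$$f(x)=\max\Big\{\sum_a\big(p_a\phi_a(x)-\tfrac12\mu_ap_a^2\big):\ p\ge0,\ \sum_ap_a\le1\Big\}.\tag{8}$$

This function is convex and nonnegative. It vanishes exactly where all pieces are nonpositive, and $f\ge\phi_a-\mu_a$ for every $a$. By [18, Thm. 1], applied with the norm $(\sum_a\mu_ap_a^2)^{1/2}$, its gradient has Lipschitz constant at most

$$\Big\|\sum_a\nabla\phi_a\nabla\phi_a^T/\mu_a\Big\|.\tag{9}$$

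Call $a$ *covered* at $x$ if $\phi_a(x)<\phi_b(x)-\mu_b$ for some $b$. The maximizer in (8) then has $p_a=0$, since otherwise moving weight from $a$ to $b$ would improve it. Being covered is an open condition. Deleting pieces covered at $x$ therefore leaves $f$ unchanged near $x$.

Fix a center $Y$, orthonormal vectors $e_i$, scales $\gamma_i\ge\gamma>0$, integer heights $l_i\ge1$ with sum $K$, and an amplitude $\alpha>0$. For $0\le j<l_i$, take independent uniform signs $\xi_{ij}$ and independent offsets $\omega_{ij}$ uniform on $[1/2,3/4]$. Put

$$u_i(x)=\frac{\langle e_i,x-Y\rangle}{\gamma_i},\qquad b_{ij}=\sum_{j'>j}\xi_{ij'}8^{j'},\qquad\nu_K=\frac1{25600K}.$$

The associated *ladder family* consists of the $K$ pieces

$$\phi_{ij}(x)=\alpha4^j\big[\xi_{ij}(b_{ij}-u_i(x))+8^j\omega_{ij}\big],\qquad\mu_{ij}=\alpha\nu_K32^j.$$

For this family, (9) is at most $2\alpha/(\nu_K\gamma^2)$. Since $\sum_{j'<j}8^{j'}<8^j/7$, all its pieces are negative at

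$$Y+\sum_i\gamma_i\Big(\sum_{j<l_i}\xi_{ij}8^j\Big)e_i.\tag{10}$$

**Lemma 4.1** *Let $f$ be defined by a ladder family and any fixed additional pieces. A deterministic procedure chooses $T\le K/20$ points adaptively, observing the germ of $f$ at each. With probability at least $1-3e^{-0.08K}$, at each chosen point some ladder piece satisfies $\phi_a-\mu_a\ge\alpha/4$.*

*Proof:* At a given point, define

$$\bar\phi_{ij}=\alpha4^j\big[|b_{ij}-u_i|+8^j\omega_{ij}\big]\ge\phi_{ij},\qquad r_{ij}=\bar\phi_{ij}-\mu_{ij}\ge\alpha/4.$$

Since $|b_{i,j-1}-b_{ij}|=8^j$ and $\frac14(1+\frac3{32})<\frac12-\nu_K$,

$$\bar\phi_{i,j-1}<r_{ij}\qquad(j\ge1).\tag{11}$$

Call the piece $(i,j)$ a *hit* if $\xi_{ij}=\operatorname{sign}(b_{ij}-u_i)$, with $\operatorname{sign}0=1$. For a hit, $\phi_{ij}=\bar\phi_{ij}$.

We answer the procedure by disclosing signs and offsets. An undisclosed piece $(i,j)$ is *exposed* if all pieces $(i,j')$ with $j'>j$ are disclosed. Each new point is treated in two phases, with a fixed order used to break ties.

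1. Repeatedly disclose the exposed piece with the largest $r_a$, until the disclosed piece is a hit. Let $\Theta$ be its value $r_a$.
2. Among the pieces now exposed, disclose those with $\bar\phi_a\ge\Theta$, in the fixed order.

After phase 1, every exposed piece has $r_a\le\Theta$, by the selection rule and (11). After phase 2, again by (11), every undisclosed piece has $\bar\phi_a<\Theta$ and is covered by the hit. Thus the disclosed data determine the answer, and the hit has $\phi_a-\mu_a=\Theta\ge\alpha/4$. The conclusion can fail only if phase 1 runs out of pieces, in which case we stop with all $K$ pieces disclosed.

*Phase 2 discloses few pieces.* Fix $\xi$, and condition on the record of disclosures up to the end of some phase 1. This record fixes the points chosen so far and $\Theta$. It constrains each undisclosed offset only by a separate upper bound. These offsets are therefore independent and uniform on intervals $[1/2,\bar\omega_a]$.

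For an exposed piece, $r_a\le\Theta$ throughout its interval. Hence $\bar\phi_a\ge\Theta$ forces $\omega_a\ge\bar\omega_a-\nu_K$. Call an offset *low* if it is below $1/2+1/320$. The conditional probability that $a$ is disclosed in this phase 2 with an offset that is not low is at most $320\nu_K=1/(80K)$.

Let $N_1$ count all such disclosures, and let $N_2$ count all low offsets. There are at most $K$ rounds, each with at most $K$ exposed pieces, and $N_2$ is binomial with parameters $K$ and $1/80$. Consequently $\mathbb Ee^{N_i}\le e^{(e-1)K/80}$, and $\mathbb P(N_i>K/8)\le e^{-0.1K}$, for $i=1,2$. Except with probability $2e^{-0.1K}$, phase 2 discloses at most $K/4$ pieces in total.

*Few sign vectors can be fully disclosed.* Now fix $\omega$. If all pieces are disclosed, list in order whether each was a hit when disclosed. This binary string determines $\xi$: the process can be replayed, because the next piece to be disclosed depends only on $\omega$ and the signs already recovered.

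If phase 2 disclosed at most $K/4$ pieces, the string contains at most $T+K/4\le0.3K$ hits. By Hoeffding's inequality, there are at most $2^Ke^{-0.08K}$ such strings. Since $\xi$ is uniform, the total failure probability is at most $2e^{-0.1K}+e^{-0.08K}$. □

We next find the structure (10) inside a Gaussian vector. Every nonzero centered Gaussian vector $W$ satisfies

$$\mathbb P\big(\|W\|^2\le\mathbb E\|W\|^2/1100\big)\le1/20.\tag{12}$$

Indeed, if $\mathbb E\|W\|^2=1$, then $\mathbb Ee^{-u\|W\|^2}\le(1+2u)^{-1/2}$. Markov's inequality with $u=550$ gives (12).

**Lemma 4.2** *Let $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, and let $K\ge1$ be an integer. One can construct $W\sim N(0,\Lambda)$ and side information $\mathcal G$ with the following properties.*

1. *On an event $A\in\mathcal G$ of probability at least $0.9$, $W$ has the form (10), with $\sum_il_i=K$ and $\gamma_i^2\ge D(5K)/(4400K)$. The signs are uniform given $\mathcal G$, and all other data in (10) are $\mathcal G$-measurable.*
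2. *There is a $\mathcal G$-measurable $\Xi\ge\|W\|$ with $\mathbb E\Xi^2\le3D(0)$.*

*Proof:* Put $\theta=\theta(5K)$ and $\theta'=\frac1{2K}\sum_{j>2K}\sigma_j$. Then $D(5K)\le4K\max\{\theta,\theta'\}$. We first construct a representation with $2K$ signs.

Suppose $\theta\ge\theta'$. The integers $\lceil\log_8\sqrt{\sigma_i/\theta}\,\rceil$, over indices with $\sigma_i>\theta$, sum to at least $5K/\log8>2K$. Decrease them to integers $l_i\ge0$ with sum $2K$.

Write $W_i=\sqrt{\sigma_i}\,\chi_iU_i$ with all factors independent, where $\chi_i$ is the norm of a standard Gaussian vector in $\mathbb R^3$ and $U_i$ is uniform on $[-1,1]$. Expand $U_i=\sum_{t\ge1}\varepsilon_{it}2^{-t}$ in independent uniform signs. For $l_i\ge1$, the digits $t=1,4,\dots,3l_i-2$ give the form (10) along the $i$-th coordinate, with

$$\gamma_i=\tfrac12\sqrt{\sigma_i}\,\chi_i8^{1-l_i}\ge\tfrac12\chi_i\sqrt\theta.$$

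Call $i$ *good* if $\chi_i\ge1/2$. This fails with probability below $1/20$. Set $\Xi^2=\sum_i\sigma_i\chi_i^2$.

Suppose instead that $\theta'>\theta$. Partition the coordinates into $2K$ blocks by their residues modulo $2K$. Since $(\sigma_j)$ is nonincreasing, each block has total variance at least $\theta'$. Write $W=\sum_i\xi_{i0}W^{(i)}$, where the $W^{(i)}$ are the block components of an $N(0,\Lambda)$ vector independent of the signs. Take $l_i=1$, $\gamma_i=\|W^{(i)}\|$ and $e_i=W^{(i)}/\gamma_i$. Call $i$ *good* if $\gamma_i^2\ge\theta'/1100$. By (12), this fails with probability at most $1/20$. Set $\Xi^2=\sum_i\gamma_i^2$.

In both cases, goodness is independent of the signs. By Markov's inequality, the good indices carry at least $K$ signs with probability at least $0.9$. On this event $A$, retain exactly $K$ of their signs, taking the least significant ones at each index used. Absorb all other terms into $Y$, and let $\mathcal G$ reveal everything except the retained signs. □

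### 4.2 The optimal rate for a finite training horizon

**Theorem 4.1** *There are universal constants $c,C>0$ with the following property. For every spectrum $(\sigma_j)$, all integers $k,H\ge1$ and every $n\ge61dk$, with $h=\min\{k,H\}$,*

$$cL\min\Big\{\frac{D(300h)}{h^2},\frac{D(0)}{k^2}\Big\}\le\mathcal E(k,H)\le CL\min\Big\{\frac{D(h/30)}{h^2},\frac{D(0)}{k^2}\Big\}.$$

*The upper bound holds in every dimension. It is attained by Algorithm 1, with a matrix $Q$ for which (7) holds on every instance of (1). The lower bound already holds for $g=0$, $F_*=0$ and Gaussian $x_*$.*

*Proof of the upper bound:* Consider the $h$-step runs of Algorithm 1 with $Q\succeq I$ and $\log\det Q\le h/15$. The trainer chooses $Q$ whose reported loss is within $e^{-H}LD(0)$ of the infimum. It returns Algorithm 1 with this $Q$, run for $k$ steps.

By (3), $F(p_1)-F_*\le L\|x_*\|^2/2$, so the loss of these runs is never clipped. Comparing with $Q_{h/30}$ and using (2) and (7), we get

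$$\mathbb E[F(x_h)-F_*]\le\frac{600^2LD(h/30)}{h^2}+3e^{-H}LD(0).$$

By (2), $e^{-H}D(0)\le e^{-14h/15}D(h/30)\le D(h/30)/h^2$. Since $F(x_k)\le F(x_h)$, this gives the first term of the minimum. The second follows from (7) at iteration $k$.

*Proof of the lower bound:* Put $K=60h$, $K'=60k$ and $s=10^{-3}$. With $g=0$, a $j$-step method involves at most $2j+1\le3j$ evaluation points, including its output. Randomized methods are handled by conditioning on the seed.

*Step 1: the solutions.* Take $W$, $\mathcal G$, $A$ and $\Xi$ from Lemma 4.2. Let $X'\sim N(0,(1-s^2)\Lambda)$ be independent of them, and set $X=X'+sW\sim N(0,\Lambda)$. For $\zeta\in\{-1,1\}^{K'}$, define

$$x_*=\frac1{\sqrt2}\Big(X,\frac{\zeta_1X}{\sqrt{K'}},\dots,\frac{\zeta_{K'}X}{\sqrt{K'}}\Big)\in(\mathbb R^d)^{K'+1}\subseteq\mathbb R^n.$$

The map $X\mapsto x_*$ is a linear isometry, so $x_*$ is Gaussian with the required spectrum. Denote the blocks of a point $x$ by $x^{(0)},\dots,x^{(K')}$.

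Call the task *active* if $A$ occurs, $\|X'\|^2\ge D(0)/1200$ and $\Xi^2\le60D(0)$. This event is determined by $(X',\mathcal G)$. By (12) and Markov's inequality, it has probability at least $0.8$. On active tasks, $s\|W\|\le\|X'\|/2$. On inactive tasks, all objectives below are defined to be zero.

*Step 2: the objectives.* On an active task we use three groups of pieces.

The *gate* is the ladder family acting on $x^{(0)}$ with the directions, heights and signs of Lemma 4.2. Its center is $(X'+sY)/\sqrt2$, its scales are $s\gamma_i/\sqrt2$, and its offsets are drawn independently. Its amplitude is

$$\alpha=\frac{L\nu_K}2\cdot\frac{s^2D(5K)}{8800K}=c_1\frac{LD(300h)}{h^2},$$

where $c_1>0$ is universal. By (10), its pieces are negative at $x_*$.

For the other two groups, put

$$\gamma'=\frac{\|X'\|}{2\sqrt{2K'}},\qquad u'_t(x)=\frac{\langle X',x^{(t)}\rangle}{\gamma'\|X'\|}\qquad(1\le t\le K').$$

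Then $\gamma'^2\ge D(0)/(9600K')$ and $\zeta_tu'_t(x_*)\in[1,3]$. Let

$$\alpha'=\min\Big\{\frac\alpha{32},\ \frac{L\nu_{K'}D(0)}{86400K'}\Big\}.$$

The *hidden pieces* are $\alpha'(\omega'_t-\zeta_tu'_t)$, with independent offsets $\omega'_t$ uniform on $[1/2,3/4]$. The *walls* are $2\alpha'(\pm u'_t-3)$. All of these have width $\alpha'\nu_{K'}$ and are nonpositive at $x_*$.

Let $f_\zeta$ be the function (8) built from all three groups. Let $f_0$ be built from the gate and the walls only, so that it does not involve $\zeta$. Both functions attain their minimum value zero at $x_*$. The gate contributes at most $L$ to (9). The other pieces act on an orthogonal subspace and contribute $9\alpha'/(\nu_{K'}\gamma'^2)\le L$. Both functions are therefore $L$-smooth. Denote by $\mathcal D_\zeta\in\mathcal C$ the law of $(f_\zeta,0,x_*)$.

*Step 3: the case $k\le H$.* Fix any $\zeta$ and use the law of $(f_0,0,x_*)$. Conditionally on $(X',\mathcal G)$, the walls are fixed, so Lemma 4.1 applies to the gate on active tasks. Every $k$-step method then has expected gap at least

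$$0.8\,(1-3e^{-4.8})\,\alpha/4\ge\alpha/6.$$

This proves the bound, even for a trainer that knows the distribution.

*Step 4: for $k>H$, one report fits every $\mathcal D_\zeta$.* If $|u'_t(x)|\ge7$, the $t$-th hidden piece is covered at $x$ by a wall. If $|u'_t(x)|<7$, its value is below $8\alpha'\le\alpha/4$. Hence $f_\zeta=f_0$ near any point where some gate piece has $\phi_a-\mu_a\ge\alpha/4$.

Run a deterministic $H$-step method on $f_0$, and apply Lemma 4.1 as in Step 3. Outside an event $B$ of probability at most $3e^{-4.8H}\le e^{-H}$, the task is inactive or all points of the run are of the kind just described. Outside $B$, the runs on $f_0$ and $f_\zeta$ therefore have the same queries, answers and final value.

Since $\mathbb E\|X\|^4\le3D(0)^2$, the two training losses differ by at most

$$L\,\mathbb E\big[\|X\|^2\mathbf 1_B\big]\le3e^{-2.4H}LD(0)\le e^{-H}LD(0).$$

The exact report computed from $f_0$ does not depend on $\zeta$, because $\|x_*\|=\|X\|$. We have shown that it is a horizon-$H$ report on every $\mathcal D_\zeta$.

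*Step 5: the trained method fails.* Given that report, the trainer returns a method independent of $\zeta$. Choose $\zeta$ uniformly, and condition on an active task and on everything except $\zeta$ and the offsets $\omega'_t$. The hidden pieces form a ladder family with center zero and all heights equal to one. The remaining pieces are fixed.

By Lemma 4.1, $f_\zeta(\hat x)\ge\alpha'/4$ with conditional probability at least $1-3e^{-4.8}$. Thus the expected gap is at least $\alpha'/6$ for some $\zeta$. Finally, $\alpha'$ is at least a universal multiple of $L\min\{D(300h)/h^2,D(0)/k^2\}$. □

**Remark 4.1** The lower bound also holds for a trainer that draws $N\le e^H$ independent tasks and makes at most $H$ steps on each, in any order. It may even observe the germ of the objective at each point, as differentiation through an unrolled run requires.

Only the case $k>H$ needs an argument. Run the trainer on copies of $f_0$, and apply Lemma 4.1 to each task with the others fixed. With probability at least $1-3Ne^{-4.8H}>0.9$, the hidden pieces would be covered at all its queries. This event does not depend on $\zeta$ or on the test task. On it, training returns the same method for every $\zeta$, and Step 5 applies.

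### 4.3 Learning from solved problems

In the construction above, every minimizer of an active task has the sign pattern $\zeta$ in the coordinates $u'_t$. The missing information is therefore present in solved problems. The next theorem shows that a few solved problems suffice for every distribution.

Let $X_1,\dots,X_N$ be the solutions $x_*$ of $N$ independent tasks, and let $S=\sum_iX_iX_i^T$. Set $\widehat Q=I+S/t$, with $t>0$ chosen so that $\log\det\widehat Q=k/15$. If $S=0$, set $\widehat Q=I$. This rule does not use the spectrum.

**Theorem 4.2** *Let $\mathcal D\in\mathcal C$, $N\ge1$, $\beta\in(0,1)$ and $k\ge30\log(2/\beta)$. Put $R=\min\{k/90,\beta N/12\}$. With probability at least $1-\beta$ over the training tasks and an independent test task, Algorithm 1 with $\widehat Q$ satisfies*

$$F(x_k)-F_*\le\frac{12\cdot600^2}\beta\cdot\frac{LD(R)}{k^2}.$$

*Proof:* Put $\vartheta=D(R)/R$ and $t_0=(N+1)\vartheta$. By (2),

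$$\log\det(I+\Sigma/\vartheta)\le\log\det(Q_R+\Sigma/\vartheta)\le2R+\operatorname{tr}(Q_R^{-1}\Sigma)/\vartheta=3R.\tag{13}$$

For a fixed $M\succ0$,

$$\mathbb E\det(M+X_iX_i^T)=\big(1+\operatorname{tr}(M^{-1}\Sigma)\big)\det M\le\det(M+\Sigma).$$

Applying this to one sample at a time gives $\mathbb E\det(I+S/t_0)\le e^{3R}$. With probability at least $1-\beta/2$, therefore,

$$\log\det(I+S/t_0)\le3R+\log(2/\beta)\le k/15,$$

and so $\widehat Q\succeq I+S/t_0$.

For the test solution $x_*$, put $u=x_*^T(t_0I+S)^{-1}x_*$ and $S'=S+x_*x_*^T$. The Sherman–Morrison formula gives $u/(1+u)=x_*^T(t_0I+S')^{-1}x_*$. By exchangeability, concavity of $\log\det$ and (13),

$$\mathbb E\frac u{1+u}=\frac{\mathbb E\operatorname{tr}\big(S'(t_0I+S')^{-1}\big)}{N+1}\le\frac{\mathbb E\log\det(I+S'/t_0)}{N+1}\le\frac{3R}{N+1}.$$

With probability at least $1-\beta/2$, we thus have $u/(1+u)\le6R/(\beta(N+1))\le1/2$, and hence $u\le12R/(\beta(N+1))$.

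When both events occur, $\|x_*\|^2_{\widehat Q^{-1}}\le t_0u\le12D(R)/\beta$. The result follows from (7). □

For fixed $\beta$ and $N$ proportional to $k$, this has the same form as the lower bound in Step 3, which holds with constant probability even when the task distribution is known.

## 5 Conclusion and future work

For a given spectrum of the solutions, learning replaces the mean squared distance $D(0)$ in the accelerated rate by the distortion $D(\Theta(k))$, and no method can guarantee more. Training with horizon $H$ secures this gain for $O(H)$ iterations. After that, the optimal guarantee stalls and then returns to FISTA's. A better architecture cannot remove the stall, whereas training on solved problems does.

These are minimax statements in the oracle model. They do not exclude better behavior on a particular distribution, such as the tomography problems of [4], or for methods that exploit an explicit forward operator. They also do not cover trainers that accumulate many more than $H$ steps on one problem by carrying information across epochs.

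Our constants are large, and we make no claim that Algorithm 1 is practical as stated. The upper bound in Theorem 4.1 assumes minimization of the population training loss and does not bound the cost of doing so. Natural next steps are to find a cheap substitute for the mean in line 4 and to determine the horizon law for regularized least squares with a fixed operator.

## References

[1] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In *Innovations in Theoretical Computer Science*, 2017.

[2] S. Banert, J. Rudzusika, O. Öktem, and J. Adler. Accelerated forward-backward optimization using deep learning. *SIAM Journal on Optimization*, 34(2):1236–1263, 2024.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2(1):183–202, 2009.

[4] E. G. Birgin, G. R. S. Grillo, and E. S. Helou. A proximal gradient method with learned deviations and inertial acceleration. Preprint, July 2026.

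[5] G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63(7):4709–4724, 2017.

[6] S. Bubeck and Y. T. Lee. Black-box optimization with a politician. arXiv:1602.04847, 2016.

[7] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[8] J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 64(1):76–102, 2002.

[9] E. Gladin, M. Alkousa, and A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other. arXiv:2102.00584, 2021.

[10] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

[11] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

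[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[13] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6:286–290, 1965.

[14] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[15] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[16] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[17] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1):127–152, 2005.

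[19] D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398, 1965.

[20] S. Pan, A. Castellano, Z. Shen, and E. Mallada. Memory-computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[21] Y. Wu, M. Ren, R. Liao, and R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. In *International Conference on Learning Representations*, 2018.

[22] *Optimal oracle complexity across all dimensions with quadratic work per iteration*. arXiv:2612.37288, 2026.
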